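# Right preconditioned MINRES for singular systems in finite precision arithmetic

Claude

*Autonomous unpublished manuscript*

**Summary**

We study right preconditioned MINRES, without reorthogonalization, for symmetric singular systems that may be indefinite and inconsistent. Each operation may commit a relative error $\varepsilon$ in the norms defined by the symmetric positive definite preconditioner. Let $K$ be the iteration limit, and let $\kappa$ be the ratio of the largest to the smallest nonzero eigenvalue modulus of the preconditioned matrix. We assume that $K^2\varepsilon\kappa$ is below an absolute constant, and stop when the smallest singular value of the Lanczos matrix falls below a suitable threshold. We prove that no breakdown occurs, for any right-hand side and initial vector. The residual of the computed solution differs from the weighted least squares residual $r_*$ by at most a term decaying at a Chebyshev rate, a term $O(K^{3/2}\sqrt{\varepsilon\kappa}\,\|r_*\|)$, and a term linear in $\varepsilon$. This extends a theorem of Sugihara, Hayami and Zheng, which assumes exact arithmetic. In the same error model, the order $\sqrt{\varepsilon\kappa}$ cannot be improved in the worst case, even with restarts.

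**KEYWORDS**

attainable accuracy, inconsistent systems, MINRES method, right preconditioning, rounding errors, symmetric singular systems

## 1 | INTRODUCTION

Let $A\in\mathbb R^{n\times n}$ be nonzero and symmetric, possibly singular and indefinite, and let $M$ be symmetric positive definite (SPD). Our subject is the system

$$Ax=b \tag{1}$$

and, since $b$ need not lie in the range $R(A)$, the weighted least squares problem

$$\min_{x\in\mathbb R^n}\|b-Ax\|_{M^{-1}},\qquad \|r\|_{M^{-1}}=(r^{\mathrm T}M^{-1}r)^{1/2}. \tag{2}$$

All solutions of (2) have the same residual $r_*$, which vanishes exactly when (1) is consistent.

Sugihara, Hayami and Zheng [1, Theorem 1] proved that MINRES [2] with the right preconditioner $M$ solves (2) without breakdown for every $b$ and every initial vector. It needs at most $\operatorname{rank}A$ iterations if (1) is consistent, and at most $\min(\operatorname{rank}A+1,n)$ otherwise. Other works describe the termination index through the Krylov subspace and obtain minimum-norm solutions [3, 4], or minimize a different residual [5]. These theorems assume exact arithmetic.

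Computed iterates behave differently. In experiments of [1] on an inconsistent system, the normal equation residual stagnates and then grows, while the Lanczos matrix becomes very ill-conditioned. Brown and Walker [6] and Morikuni and Rozložník [7] showed that such ill-conditioning necessarily accompanies convergence in the inconsistent case. For GMRES, Liao et al. [8] observed that the relative normal equation residual reaches about $10^{-8}$ in double precision and $10^{-16}$ in quadruple precision before it grows.

Sleijpen, van der Vorst and Modersitzki [9] analyzed the MINRES update for nonsingular systems, leaving aside the errors of the Lanczos process. That process was analyzed by Paige [10–12] and Greenbaum [13]. Recently, Chen [14] showed that the computed Lanczos matrix is exact for a small perturbation of a direct sum of copies of $A$. For an inconsistent system this does not give convergence. The perturbation splits the zero eigenvalue into a cluster, and MINRES for the perturbed matrix eventually removes the residual component that ought to remain. We are not aware of an earlier convergence bound for the computed MINRES iterates in this case.

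In this paper, we remove the assumption of exact arithmetic from the theorem of [1], at the cost of one scalar stopping test. With $\varepsilon$, $\kappa$ and $K$ as in the summary, and $K^2\varepsilon\kappa$ small, Theorem 1 and Proposition 1 bound the error of the true residual by

$$\text{a Chebyshev term}\;+\;O\big(K^{3/2}\sqrt{\varepsilon\kappa}\,\|r_*\|_{M^{-1}}\big)\;+\;\text{a term linear in }\varepsilon .$$

The last term is small when $K^{7/2}\varepsilon\kappa^2$ is small and the initial vector is of moderate size. For $\varepsilon=0$ we recover the conclusion of [1]. Theorem 2 shows that, within the error model, the square root cannot be avoided by restarting.

The first step of the proof is Chen's construction. The main new step is an analysis of MINRES with a cluster of eigenvalues at zero. It shows that the singular value test stops the iteration late enough to reach the accuracy $\sqrt{\varepsilon\kappa}$, and early enough that the cluster does no harm.

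## 2 | MINRES

We recall some facts valid in exact arithmetic [2]. Let $H$ be symmetric and $g=\eta_0\phi_1$ with $\eta_0>0$. Let $\phi_1,\phi_2,\dots$ be orthonormal vectors with

$$H\phi_j=\gamma_j\phi_{j-1}+\delta_j\phi_j+\gamma_{j+1}\phi_{j+1},\qquad \gamma_1=0 .$$

The coefficients form the tridiagonal Lanczos matrix $\bar T_k\in\mathbb R^{(k+1)\times k}$. If $\gamma_2,\dots,\gamma_k\neq0$, then $\mathcal K_k=\operatorname{span}(\phi_1,\dots,\phi_k)$ is the $k$th Krylov subspace of $H$ and $g$. The MINRES iterate $z_k$ minimizes $\|g-Hz\|_2$ over $\mathcal K_k$. Its residual $g_k=g-Hz_k$ is orthogonal to $H\mathcal K_k$. We put $z_0=0$ and $g_0=g$.

Starting from $c_0=c_{-1}=1$ and $s_0=s_{-1}=0$, Givens rotations give

$$\alpha_j=c_{j-1}\delta_j-c_{j-2}s_{j-1}\gamma_j, \tag{3}$$

$$\begin{gathered}\rho_j=\sqrt{\alpha_j^2+\gamma_{j+1}^2},\qquad \rho_j'=s_{j-1}\delta_j+c_{j-2}c_{j-1}\gamma_j,\qquad \rho_j''=s_{j-2}\gamma_j,\\ c_j=\alpha_j/\rho_j,\qquad s_j=\gamma_{j+1}/\rho_j,\qquad t_j=c_j\eta_{j-1},\qquad \eta_j=-s_j\eta_{j-1}.\end{gathered} \tag{4}$$

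The triangular factor $R_k$ of $\bar T_k$ has the entries $\rho''_j,\rho_j',\rho_j$ in rows $j-2,j-1,j$ of column $j$. If $R_k$ is nonsingular, then

$$z_k=\sum_{j=1}^k y_{kj}\phi_j,\qquad R_ky_k=(t_1,\dots,t_k)^{\mathrm T},\qquad \|g_k\|_2=|\eta_k|,\qquad \|g_{k-1}-g_k\|_2=|t_k|. \tag{5}$$

## 3 | RIGHT PRECONDITIONED MINRES METHOD

Let $B=M^{-1/2}AM^{-1/2}$, which is similar to $AM^{-1}$. To fix the units, we scale $A$ so that $\|B\|_2=1$. The smallest nonzero eigenvalue modulus of $B$ is then $1/\kappa$.

The following is the method of [1] in its usual short recurrence form, with the test in line 7 added. Limits on the condition number of $\bar T_j$ are also among the stopping rules of MINRES-QLP [3].

**Algorithm 1** Right preconditioned MINRES with iteration limit $K$ and threshold $\tau$

1. $v:=b-Ax_0$, $u:=M^{-1}v$, $\eta_0:=\sqrt{(v,u)}$. If $\eta_0=0$, return $x_0$.
2. $v_1:=v/\eta_0$, $u_1:=u/\eta_0$, $v_0=w_0=w_{-1}:=0$, $\gamma_1:=0$.
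3. For $j=1,\dots,K$ do lines 4–11.
4. $a:=Au_j$, $\delta_j:=(u_j,a)$, $v:=a-\delta_jv_j-\gamma_jv_{j-1}$.
5. $u:=M^{-1}v$, $\gamma_{j+1}:=\sqrt{(v,u)}$.
6. Compute $\alpha_j$ by (3).
7. If $\sigma_{\min}(\bar T_j)<\tau$, return $x_{j-1}$.
8. Compute the scalars (4).
9. $w_j:=(u_j-\rho_j'w_{j-1}-\rho_j''w_{j-2})/\rho_j$, $x_j:=x_{j-1}+t_jw_j$.
10. If $\gamma_{j+1}=0$ or $j=K$, return $x_j$.
11. $v_{j+1}:=v/\gamma_{j+1}$, $u_{j+1}:=u/\gamma_{j+1}$.

The cost of line 7 does not depend on $n$. A *breakdown* is a division by zero or a square root of a negative number.

**Definition 1.** Measure $b,a,v,v_j$ in the $M^{-1}$-norm and $u,u_j,w_j,x_j$ in the $M$-norm. Algorithm 1 runs *with accuracy $\varepsilon$* if the following hold.

- Each scalar operation has relative error at most $\varepsilon$.
- Each linear combination $\sum_i\beta_iy_i$ of up to three vectors has error at most $\varepsilon\sum_i|\beta_i|\|y_i\|$.
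- Each product $Au$ has error at most $\varepsilon\|u\|_M$ in the $M^{-1}$-norm.
- Each solve $M^{-1}v$ has error at most $\varepsilon\|v\|_{M^{-1}}$ in the $M$-norm.
- Each inner product $(v,u)$ has error at most $\varepsilon\|v\|_{M^{-1}}\|u\|_M$.
- Line 7 uses a value within $\tau/4$ of the smallest singular value of the computed $\bar T_j$.

Consider floating-point arithmetic with unit roundoff $\mathrm u$ and no underflow or overflow, and let solves with $M$ have normwise backward error $\varepsilon_M$. The standard bounds [15] and $\|A\|_2\le\|M\|_2$ give the first five conditions with $\varepsilon=O\big((n^{3/2}\mathrm u+\varepsilon_M)\kappa_2(M)\big)$, provided this quantity is small. The definition also allows inexact preconditioning, and a stored matrix that is only close to the singular matrix $A$.

### 3.1 | Convergence analysis in finite precision

From now on, the symbols in Algorithm 1 denote computed quantities, and $r_k=b-Ax_k$ is the true residual. For $\Delta\ge0$, let $\Lambda$ be the set of real numbers within $\Delta$ of a nonzero eigenvalue of $B$, and put

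$$E_k=\min_{\deg p\le k,\ p(0)=1}\ \max_{\lambda\in\Lambda}|p(\lambda)|\le 1 .$$

**Theorem 1.** *There are absolute positive constants $C_0,C_1,C$ with the following property. Let $A\ne0$ be symmetric, let $M$ be SPD, and let $\|B\|_2=1$. Let Algorithm 1 run with accuracy $\varepsilon\ge0$, put $\Delta=C_0K^2\varepsilon$, and let $\tau>0$ satisfy*

$$\sqrt{\Delta/\kappa}\le\tau\le C_1/\kappa . \tag{6}$$

*Then, for all $b$ and $x_0$, the algorithm returns an iterate $x_m$, $m\le K$, without breakdown. For $0\le k\le m$,*

$$\|r_k-r_*\|_{M^{-1}}\le C\Big(\sqrt K\,E_k\|r_0-r_*\|_{M^{-1}}+\sqrt K\,\kappa\tau\|r_*\|_{M^{-1}}+\Omega\Big), \tag{7}$$

$$\|x_k-x_0\|_M\le C\big(K^{3/2}\kappa\,\eta_0+K\varepsilon\|x_0\|_M\big), \tag{8}$$

*where*

$$\Omega=K^{7/2}\varepsilon\kappa^2\eta_0+K\varepsilon\big(\|b\|_{M^{-1}}+\|x_0\|_M\big).$$

*If $m<K$, then (7) holds for $k=m$ without its first term.*

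Here $\eta_0$ is the computed value of $\|r_0\|_{M^{-1}}$.

*Proof.* Multiply $b,a,v,v_j$ by $M^{-1/2}$ and $u,u_j,w_j,x_j$ by $M^{1/2}$. Then $A$ becomes $B$, $M$ becomes $I$, and all norms become Euclidean. If $P$ is the orthogonal projector onto $R(B)$, then $r_*=(I-P)b$ and $r_k-r_*=Pr_k$.

All constants in $O(\cdot)$ are absolute. We will choose $C_0\ge1$ first and a small $C_1\le1/16$ afterwards. Put $\mu=2\kappa\tau$. By (6),

$$\mu\le\tfrac18,\qquad 2\Delta/\tau\le\mu,\qquad \Delta\le\tau/4,\qquad K^2\varepsilon\le\Delta\kappa\le C_1^2 . \tag{9}$$

Each computed $(v,u)$ equals $\|v\|^2(1+O(\varepsilon))$. Hence the square roots exist, and those in lines 1 and 5 vanish only if $v=0$. If $\eta_0=0$, then $\|r_0\|=O(\Omega)$ and the theorem holds. Assume $\eta_0>0$, and let $L\le K$ be the last step that is started. Then $\gamma_2,\dots,\gamma_L>0$, and the only possible breakdown is $\rho_L=0$.

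We will establish the following five points.

- **(Point 1)** The computed Lanczos vectors are block sums of orthonormal vectors in a larger space.
- **(Point 2)** The computed rotations are close to those of exact MINRES for a symmetric matrix $H$ on that space, and no breakdown occurs.
- **(Point 3)** Exact MINRES for $H$ is controlled up to the stopping index $m$.
- **(Point 4)** The computed $x_k-x_0$ is the block sum of the exact iterate, up to $O(\Omega)$.
- **(Point 5)** The bound (7) holds.

**Proof of (Point 1).** The argument is that of Chen [14], built on identities of Paige [10, 11]. We include it because our recurrence contains inexact solves with $M$.

Let $q_j=v_j/\|v_j\|$ for $1\le j\le L$, and $q_0=0$. Let $q_{L+1}=v/\|v\|$ for the last computed $v$, or any unit vector if that $v$ is zero. Put $\Gamma=\max_{j\le L}\max(1,|\delta_j|,\gamma_{j+1})$. By Definition 1, $u_j$ and $v_j$ equal $q_j+O(\varepsilon)$, and

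$$Bq_j=\gamma_jq_{j-1}+\delta_jq_j+\gamma_{j+1}q_{j+1}+f_j,\qquad f_j=O(\Gamma\varepsilon),\qquad \delta_j=(q_j,Bq_j)+O(\varepsilon).$$

Put $h_j=\gamma_{j+1}(q_j,q_{j+1})$. The inner product of this relation with $q_j$ gives $h_j=-h_{j-1}+O(\Gamma\varepsilon)$. Hence $h_j=O(K\Gamma\varepsilon)$.

Let $Q=[q_1,\dots,q_{L+1}]$ and $F=[f_1,\dots,f_L]$, and let $J$ consist of the first $L$ columns of $I_{L+1}$. Let $T$ be the symmetric tridiagonal matrix of order $L+1$ with $TJ=\bar T_L$ and last diagonal entry zero. Then $BQJ=QTJ+F$.

Write $Q^{\mathrm T}Q=I+U+U^{\mathrm T}$ with $U$ strictly upper triangular. The matrix $Z=UT-TU$ is upper triangular, with $Z_{jj}=h_j-h_{j-1}$ for $j\le L$. The symmetry of $J^{\mathrm T}Q^{\mathrm T}BQJ$ gives

$$J^{\mathrm T}(Z-Z^{\mathrm T})J=F^{\mathrm T}QJ-J^{\mathrm T}Q^{\mathrm T}F .$$

Thus the off-diagonal entries of $ZJ$ are $O(\Gamma\varepsilon)$, and $\|ZJ\|=O(K\Gamma\varepsilon)$.

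Define $G=(I+U)^{-1}$, $S=I-G=UG$ and $W=QG$. Then

$$W^{\mathrm T}W=G^{\mathrm T}\big((I+U)^{\mathrm T}(I+U)-U^{\mathrm T}U\big)G=I-S^{\mathrm T}S .$$

So $\|S\|,\|W\|\le1$ and $\|G\|\le2$. Moreover,

$$ST-TS=GZG,\qquad BW-WT=(BQ-QT)G+WZG .$$

The upper triangular matrices $G$ and $S$ map $R(J)$ into itself. Hence both displayed matrices have norm $O(K\Gamma\varepsilon)$ on $R(J)$.

Let $\Phi$ be obtained by stacking $W,WS,\dots,WS^L$. Let $\mathcal B=I_{L+1}\otimes B$, and let $\Psi=[I_n,\dots,I_n]$ have $L+1$ blocks. Since $S$ is strictly upper triangular,

$$\Phi^{\mathrm T}\Phi=I,\qquad \Psi\Phi=W(I-S)^{-1}=Q,\qquad \Phi e_1=(q_1^{\mathrm T},0,\dots,0)^{\mathrm T}. \tag{10}$$

Block $i$ of $\mathcal B\Phi-\Phi T$, for $0\le i\le L$, is

$$(BW-WT)S^i+\sum_{l=0}^{i-1}WS^{i-1-l}(TS-ST)S^l .$$

For fixed $l$, the blocks $WS^{i-1-l}$ with $i>l$ form a submatrix of $\Phi$, of norm at most one. Therefore

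$$\|(\mathcal B\Phi-\Phi T)J\|=O(K^2\Gamma\varepsilon). \tag{11}$$

This implies $\Gamma\le\max(1,\|TJ\|)\le1+O(K^2\Gamma\varepsilon)$. By (9), $\Gamma\le2$ if $C_1$ is small.

**Proof of (Point 2).** We move the errors of the rotations into $T$, in the manner of the mixed error analysis of qd algorithms [16].

Whenever $(\alpha_j,\gamma_{j+1})\ne0$, let $(\tilde c_j,\tilde s_j)$ be its exact normalization. For $j\le0$ use the starting values. The computed $c_j,s_j$ differ from $\tilde c_j,\tilde s_j$ by factors $1+O(\varepsilon)$. Hence

$$\alpha_j=\nu_j\tilde c_{j-1}\delta_j-\nu_j'\tilde c_{j-2}\tilde s_{j-1}\gamma_j,\qquad \nu_j,\nu_j'=1+O(\varepsilon),\qquad j\le L .$$

Set $\omega_1=1$ and $\omega_{j+1}=\omega_j/\nu_j'$. Let $\tilde T$ be $T$ with its entries replaced by $\tilde\delta_j=\omega_{j+1}\nu_j\delta_j$ and $\tilde\gamma_j=\omega_j\gamma_j$. Then

$$\tilde c_{j-1}\tilde\delta_j-\tilde c_{j-2}\tilde s_{j-1}\tilde\gamma_j=\omega_{j+1}\alpha_j,\qquad \tilde\gamma_{j+1}=\omega_{j+1}\gamma_{j+1}.$$

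By induction, the exact recurrences (3), (4) for $\tilde T$, started from $\eta_0$, produce the rotations $(\tilde c_j,\tilde s_j)$. We mark their other outputs with a tilde. Since $\omega_j=1+O(K\varepsilon)$, we have $\|\tilde T-T\|=O(K\varepsilon)$. For each completed step,

$$\rho_j=\tilde\rho_j(1+O(K\varepsilon)),\qquad t_j=\tilde t_j(1+O(K\varepsilon)),\qquad |\rho_j'-\tilde\rho_j'|+|\rho_j''-\tilde\rho_j''|=O(K\varepsilon). \tag{12}$$

Let $X=\Phi J$ and $Y=\mathcal BX-\Phi\tilde TJ$. Then $\|Y\|=O(K^2\varepsilon)$ by (11), and $X^{\mathrm T}Y$ is symmetric. Hence

$$H=\mathcal B-YX^{\mathrm T}-XY^{\mathrm T}(I-XX^{\mathrm T})$$

is symmetric and satisfies $HX=\Phi\tilde TJ$. We now fix $C_0$ so that

$$\|H-\mathcal B\|\le\Delta,\qquad \|\tilde T-T\|\le\Delta .$$

Section 2 applies to $H$ with $\phi_j=\Phi e_j$ and $g=\eta_0\phi_1$. The symbols $\mathcal K_j,z_j,g_j,R_j,y_j$ refer to this exact process. Put

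$$\sigma_j=\sigma_{\min}(R_j)=\min\{\|Hz\|:z\in\mathcal K_j,\ \|z\|=1\}.$$

These numbers are nonincreasing. By (9), the value used in line 7 is within $\tau/2$ of $\sigma_j$.

If $\alpha_L=\gamma_{L+1}=0$, then $\sigma_L=0$ and line 7 stops the algorithm. Hence there is no breakdown. The algorithm returns $x_m$ with $m\in\{L-1,L\}$, and

$$\sigma_j\ge\tau/2\quad(1\le j\le m),\qquad \sigma_{m+1}<2\tau\quad\text{if line 7 stops it.} \tag{13}$$

By (5), $g_j\neq0$ for $j<L$, because $\tilde s_1,\dots,\tilde s_{L-1}\ne0$.

**Proof of (Point 3).** By Weyl's inequality, the eigenvalues of $H$ lie in $[-\Delta,\Delta]\cup\Lambda$. By (9), $1/(2\kappa)\le|\lambda|\le2$ on $\Lambda$, and the two sets are disjoint. Let $\Pi_0$ and $\Pi_1=I-\Pi_0$ be the corresponding spectral projectors of $H$. Then $\|\Pi_1z\|\le2\kappa\|Hz\|$ for every $z$.

If $w=Hz$ with $z\in\mathcal K_m$, then $\|\Pi_0w\|\le\Delta\|z\|\le(2\Delta/\tau)\|w\|$. Thus

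$$\|\Pi_0w\|\le\mu\|w\|\qquad(w\in H\mathcal K_m). \tag{14}$$

*The residuals.* Let $k\le m$, and let $p$ have degree at most $k$ with $p(0)=1$. Then $w=p(H)g-g_k$ lies in $H\mathcal K_k$ and is orthogonal to $g_k$. So $(\Pi_1g_k,\Pi_1w)=-(\Pi_0g_k,\Pi_0w)$, and (14) gives

$$\begin{aligned}\|\Pi_1p(H)g\|^2&\ge\|\Pi_1g_k\|^2-2\mu\|\Pi_0g_k\|\|w\|+(1-\mu^2)\|w\|^2\\ &\ge\|\Pi_1g_k\|^2-\frac{\mu^2}{1-\mu^2}\|\Pi_0g_k\|^2 .\end{aligned}$$

Therefore

$$\|\Pi_1g_k\|\le E_k\|\Pi_1g\|+2\mu\|\Pi_0g_k\|. \tag{15}$$

*The singular values.* For $j<L$ put

$$\xi_j=\max\big(\|\Pi_1g_j\|/\|g_j\|,\ 4\mu\big)\le1 .$$

We claim that, for $1\le j\le L$,

$$\xi_{j-1}>4\mu\quad\Longrightarrow\quad\sigma_j\ge\xi_{j-1}/(4\kappa). \tag{16}$$

Write $\xi=\xi_{j-1}$ and $\hat g=g_{j-1}/\|g_{j-1}\|$. The subspace $H\mathcal K_{j-1}\subset\mathcal K_j$ has dimension $j-1$ by (13), and $\hat g\in\mathcal K_j$ is orthogonal to it. So every $z\in\mathcal K_j$ has an orthogonal decomposition

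$$z=\beta\hat g+w,\qquad w\in H\mathcal K_{j-1}. \tag{17}$$

As before, $|(\Pi_1\hat g,\Pi_1w)|\le\mu\|w\|$. Since $\mu<\xi/4\le1/4$,

$$\|\Pi_1z\|^2\ge\beta^2\xi^2+(1-\mu^2)\|w\|^2-2\mu|\beta|\|w\|\ge\tfrac34\beta^2\xi^2+\tfrac{11}{16}\|w\|^2\ge\tfrac14\xi^2\|z\|^2 .$$

Together with $\|Hz\|\ge\|\Pi_1z\|/(2\kappa)$, this proves (16).

If instead $\xi_{j-1}=4\mu$ and $j\le m$, then $\sigma_j\ge\tau/2=\xi_{j-1}/(16\kappa)$. In both cases,

$$\sigma_j\ge\xi_{j-1}/(16\kappa)\qquad(1\le j\le m). \tag{18}$$

*Early stopping.* If line 7 stops the algorithm, then $\sigma_{m+1}<2\tau=\mu/\kappa$. By (16), $\xi_m=4\mu\le1/2$, so that

$$\|\Pi_1g_m\|\le8\mu\|\Pi_0g_m\|. \tag{19}$$

If line 10 stops it because $\gamma_{m+1}=0$, then $g_m=0$. Thus (19) holds whenever $m<K$.

*The iterates.* For $0\le i<j\le m$, the vector $g_i-g_j$ is the orthogonal projection of $g_i$ onto $H\mathcal K_j$. By (14),

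$$\|g_i-g_j\|\le\|\Pi_1g_i\|+\mu\|g_i\|\le\tfrac54\xi_i\|g_i\|\le\tfrac54\xi_i\eta_0 . \tag{20}$$

With (18), this gives $\|z_j-z_{j-1}\|\le\|g_{j-1}-g_j\|/\sigma_j\le20\kappa\eta_0$. Hence

$$\|z_j-z_i\|\le20K\kappa\eta_0\qquad(0\le i\le j\le m). \tag{21}$$

*The coordinates.* Finally we show

$$|y_{kj}|\le33K\kappa\,\xi_{j-2}\,\eta_0\qquad(2\le j\le k\le m). \tag{22}$$

Since $g_{j-2}-g_{j-1}$ is orthogonal to $g_{j-1}$, the sine of the angle between $g_{j-2}$ and $g_{j-1}$ is $\|g_{j-2}-g_{j-1}\|/\|g_{j-2}\|$. By (20), it is at most $\frac54\xi_{j-2}$. The vector $\phi_j$ is orthogonal to $g_{j-2}\in\mathcal K_{j-1}$. So in the decomposition (17) of $z=\phi_j$ we have $|\beta|\le\frac54\xi_{j-2}$. By (14),

$$\|\Pi_0\phi_j\|\le\tfrac54\xi_{j-2}+\mu\le\tfrac32\xi_{j-2}.$$

Since $y_{kj}=(\phi_j,z_k-z_{j-2})$,

$$|y_{kj}|\le\|\Pi_1(z_k-z_{j-2})\|+\|\Pi_0\phi_j\|\|z_k-z_{j-2}\|\le2\kappa\|g_{j-2}-g_k\|+30K\kappa\xi_{j-2}\eta_0 .$$

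Now (20) gives (22).

**Proof of (Point 4).** As in [9], we treat line 9 as a perturbed triangular system. For $j\le m$ put

$$d_j=\tilde\rho_jw_j+\tilde\rho_j'w_{j-1}+\tilde\rho_j''w_{j-2}-q_j ,$$

so that

$$[w_1,\dots,w_k]R_k=[q_1+d_1,\dots,q_k+d_k]. \tag{23}$$

Line 9 gives $\rho_j\|w_j\|=O(1+\|w_{j-1}\|+\|w_{j-2}\|)$. By Definition 1 and (12),

$$\|d_j\|=O(K\varepsilon)\,(1+\|w_{j-1}\|+\|w_{j-2}\|).$$

In particular $\|d_1\|=O(K\varepsilon)$. Suppose $j<m$ and $\|d_i\|\le1$ for $i\le j$. Then (23) gives $\|w_i\|\le2\sqrt K/\sigma_i$ for $i\le j$. Since $\sigma_j\le2$,

$$\|d_{j+1}\|=O(K^{3/2}\varepsilon/\sigma_j)=O(\Delta/\tau)=O(C_1).$$

This is at most one if $C_1$ is small. By induction and (18),

$$\|w_j\|\le\frac{32\sqrt K\kappa}{\xi_{j-1}}\quad(1\le j\le m),\qquad \|d_j\|=O\Big(\frac{K^{3/2}\varepsilon\kappa}{\xi_{j-2}}\Big)\quad(2\le j\le m). \tag{24}$$

The factors $\xi_{j-2}$ in (22) and (24) cancel. For $j=1$ we use $|y_{k1}|\le\|z_k\|$ and (21). Thus (5), (10) and (23) give

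$$\sum_{j\le k}\tilde t_jw_j=\sum_{j\le k}y_{kj}(q_j+d_j)=\Psi z_k+O(K^{7/2}\varepsilon\kappa^2\eta_0).$$

Similarly, (5), (20) and (24) give $|\tilde t_j|\|w_j\|\le40\sqrt K\kappa\eta_0$. Taking into account (12) and the errors of the $k$ additions, we obtain

$$x_k=x_0+\sum_{j\le k}\tilde t_jw_j+O(K\varepsilon)\big(\|x_0\|+K^{3/2}\kappa\eta_0\big).$$

This proves (8), and also

$$x_k=x_0+\Psi z_k+O(\Omega). \tag{25}$$

**Proof of (Point 5).** We have $\Psi\mathcal B=B\Psi$, $\|\Psi\|\le\sqrt{2K}$, and

$$\Psi g=\eta_0q_1=r_0+O(\varepsilon)(\|b\|+\|x_0\|).$$

By (21), $\Delta\|z_k\|=O(\Omega/\sqrt K)$. So (25) yields

$$r_k=\Psi(g-\mathcal Bz_k)+O(\Omega)=\Psi g_k+O(\Omega).$$

Let $\mathcal P=I_{L+1}\otimes P$, the orthogonal projector onto $R(\mathcal B)$. Then $P\Psi=\Psi\mathcal P$, and

$$\|\mathcal P\Pi_0\|\le\kappa\|\mathcal B\Pi_0\|\le2\kappa\Delta,\qquad \|\Pi_1(I-\mathcal P)\|\le2\kappa\|H(I-\mathcal P)\|\le2\kappa\Delta .$$

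Note that $\kappa\Delta\eta_0=O(\Omega/\sqrt K)$. Using also the form of $g$ given by (10), we get

$$\begin{aligned}\|r_k-r_*\|&\le\sqrt{2K}\,\|\mathcal Pg_k\|+O(\Omega)\le\sqrt{2K}\,\|\Pi_1g_k\|+O(\Omega),\\ \|\Pi_1g\|&\le\|\mathcal Pg\|+2\kappa\Delta\eta_0\le\|r_0-r_*\|+O(\Omega/\sqrt K),\\ \|\Pi_0g_k\|&\le\|(I-\mathcal P)g\|+\Delta\|z_k\|+2\kappa\Delta\eta_0\le\|r_*\|+O(\Omega/\sqrt K).\end{aligned}$$

Combining these inequalities with (15) proves (7). Using (19) in place of (15) proves the last assertion. □

### 3.2 | Choice of the threshold and the number of iterations

The smallest admissible threshold gives the best bound.

**Proposition 1.** *In the setting of Theorem 1, let $0<K^2\varepsilon\kappa\le C_1^2/C_0$ and $\tau=\sqrt{\Delta/\kappa}$. Then the returned iterate satisfies*

$$\|r_m-r_*\|_{M^{-1}}=O\Big(\sqrt K\,E_K\|r_0-r_*\|_{M^{-1}}+K^{3/2}\sqrt{\varepsilon\kappa}\,\|r_*\|_{M^{-1}}+\Omega\Big). \tag{26}$$

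*If $AM^{-1}$ has $d\le\operatorname{rank}A$ distinct nonzero eigenvalues, then*

$$E_K\le2e^{-\lfloor K/2\rfloor/(2\kappa)},\qquad E_K\le\big(\Delta\kappa\,(3\kappa)^{d-1}\big)^{\lfloor K/d\rfloor}.$$

*If $A$ is semidefinite, then also $E_K\le2e^{-K/\sqrt\kappa}$.*

*Proof.* Condition (6) holds, and (26) follows from Theorem 1 both for $m=K$ and for $m<K$.

On a positive interval with endpoint ratio $\chi$, there is a polynomial of degree $l$ with value one at zero and modulus at most $2e^{-2l/\sqrt\chi}$; this is the Chebyshev bound [17]. Apply it to $\lambda^2\in[1/(4\kappa^2),4]$ in general, and to $|\lambda|\in[1/(2\kappa),2]$ in the semidefinite case.

For the remaining bound, take a power of $\prod_i(1-\lambda/\lambda_i)$, the product being over the distinct nonzero eigenvalues. At each point of $\Lambda$, one factor has modulus at most $\Delta\kappa$ and the others at most $3\kappa$. □

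Thus $E_K\le\zeta$ for some $K=O(\kappa\log(2/\zeta))$, and for some $K=O(\sqrt\kappa\log(2/\zeta))$ if $A$ is semidefinite, provided this $K$ satisfies the hypothesis of Proposition 1. These counts do not involve the rank.

If $\kappa$ is unknown, one may take $\tau=\sqrt\Delta$. This is admissible when $\kappa\sqrt\Delta\le C_1$, and it replaces $\sqrt{\varepsilon\kappa}$ in (26) by $\kappa\sqrt\varepsilon$.

Since $\|AM^{-1}r_k\|_{M^{-1}}\le\|r_k-r_*\|_{M^{-1}}$, the bounds also control the weighted normal equation residual on which the convergence test of [1] is based.

For $\varepsilon=0$ and $K=d$ we have $E_K=\Omega=0$. With an exact test in line 7, the output is the same for all sufficiently small $\tau$. Letting $\tau\to0$ in Theorem 1 gives $r_m=r_*$ with $m\le d\le\operatorname{rank}A$. This is the exact arithmetic conclusion of [1].

## 4 | LIMIT OF THE ACCURACY OF RESTARTED MINRES

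Restarting from the current iterate was proposed in [1] to improve the accuracy. In (26), a restart replaces $r_0$ and $\eta_0$ by the current residual and its computed norm, but it leaves the middle term unchanged. We show that this is a property of the method.

Call a symmetric matrix $\hat A$ *admissible* if $\|M^{-1/2}(\hat A-A)M^{-1/2}\|_2\le\varepsilon$. Definition 1 allows every product with $A$ to be replaced by a product with $\hat A$, all other operations being exact. Let $x_0,x_1,\dots$ be the successive iterates of such a run, with restarts at arbitrary steps, and with or without line 7. As before, $r_k=b-Ax_k$.

**Theorem 2.** *Let $A\ne0$ be symmetric and singular, let $M$ be SPD, let $\|B\|_2=1$, and let $\varepsilon>0$.*

**(Point 1)** *For every $b\notin R(A)$ there is an admissible $\hat A$ with the following property. For every $x_0$ and all restarts, any two consecutive iterates of $M$-norm at most $\|r_*\|_{M^{-1}}/(2\varepsilon)$ satisfy*

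$$\|r_{k-1}-r_*\|_{M^{-1}}\,\|r_k-r_*\|_{M^{-1}}\ge\frac\varepsilon4\|r_*\|_{M^{-1}}^2 .$$

**(Point 2)** *If $\operatorname{rank}A\ge2$ and $\varepsilon\kappa\le1/2$, there are $b\notin R(A)$ and an admissible $\hat A$ such that, for $x_0=0$ and all restarts, every iterate satisfies*

$$\|r_k-r_*\|_{M^{-1}}\ge\sqrt{\varepsilon\kappa/8}\;\|r_*\|_{M^{-1}} .$$

*Proof.* Transform to $M=I$ as before. Write $\hat B$ for the transformed $\hat A$, and $\hat r_k=b-\hat Bx_k$.

For (Point 1), let $e=r_*/\|r_*\|$, which is a null vector of $B$, and let $\hat B=B+\varepsilon ee^{\mathrm T}$. Then

$$\hat r_k=(r_k-r_*)+\beta_ke,\qquad \beta_k=\|r_*\|-\varepsilon(e,x_k).$$

The vector $\hat r_{k-1}$ lies in the Krylov subspace over which $x_k$ is computed, also when $x_{k-1}$ is a restart point. Hence

$$0=(\hat r_k,\hat B\hat r_{k-1})=\big(r_k-r_*,B(r_{k-1}-r_*)\big)+\varepsilon\beta_k\beta_{k-1}.$$

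The norm assumption gives $\beta_k,\beta_{k-1}\ge\|r_*\|/2$. The Cauchy–Schwarz inequality now proves (Point 1).

For (Point 2), choose orthonormal eigenvectors $p_1,p_2,p_3$ of $B$ with eigenvalues $0,\lambda_2,\lambda_3$, where $|\lambda_2|=1/\kappa$ and $|\lambda_3|=1$. Put

$$\theta=\varepsilon/2\le\tfrac14,\qquad \lambda_1=\theta\operatorname{sign}\lambda_2,\qquad t=\sqrt{\lambda_1/\lambda_2}=\sqrt{\varepsilon\kappa/2}\le\tfrac12,$$

$$\hat p_1=\sqrt{1-\theta^2}\,p_1+\theta p_3,\qquad \hat p_3=\sqrt{1-\theta^2}\,p_3-\theta p_1,$$

and define

$$\hat B=B+\lambda_1\hat p_1\hat p_1^{\mathrm T}+\lambda_3(\hat p_3\hat p_3^{\mathrm T}-p_3p_3^{\mathrm T}),\qquad b=\hat p_1+tp_2 .$$

Then $\|\hat B-B\|\le2\theta=\varepsilon$, $\hat B\hat p_1=\lambda_1\hat p_1$, $\hat Bp_2=\lambda_2p_2$, and $0<\|r_*\|\le1$.

From a residual $s(\hat p_1\pm tp_2)$, the first MINRES step has length $2/(\lambda_1+\lambda_2)$. It produces the residual

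$$s\,\frac{1-t^2}{1+t^2}\,(\hat p_1\mp tp_2).$$

A second step without restart produces the residual zero. Thus, whatever the restarts, $x_k\in\operatorname{span}(\hat p_1,p_2)$ and $\hat r_k=s(\hat p_1\pm tp_2)$ for some $s\in[0,1]$.

The coefficient of $\hat p_1$ in $x_k$ is $(1-s)/\lambda_1$. Therefore

$$|(p_2,r_k)|=st,\qquad |(p_3,r_k)|=\Big|\theta-\lambda_3\theta\,\frac{1-s}{\lambda_1}\Big|\ge1-s-\theta .$$

Both $p_2$ and $p_3$ lie in $R(B)$. Considering $s\ge1/2$ and $s<1/2$ separately, we obtain

$$\|r_k-r_*\|\ge\max(st,\,1-s-\theta)\ge t/2=\sqrt{\varepsilon\kappa/8}.\qquad\square$$

By (Point 1), for every inconsistent system there is a perturbation under which one of any two consecutive iterates has error at least $\frac12\sqrt\varepsilon\,\|r_*\|_{M^{-1}}$, unless an iterate has grown to the order $1/\varepsilon$.

(Point 2) also determines the dependence on $\kappa$. Apply it to a matrix $B$ with eigenvalues $0,1/\kappa,1$, and take $K=2$. The first and last terms of (26) are then $O(\varepsilon\kappa^2)$, which is $o(\sqrt{\varepsilon\kappa})$ as $\varepsilon\kappa^3\to0$. So the factor $\sqrt{\varepsilon\kappa}$ in (26) cannot be replaced by one of smaller order.

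The same example shows that a stopping rule is needed. Without line 7 and without restart, the second iterate has $s=0$, and its error is at least $3/4$.

## 5 | CONCLUDING REMARK

We extended the convergence theorem for right preconditioned MINRES on symmetric singular systems to inexact arithmetic. If $K^2\varepsilon\kappa$ is small and the singular value test is used with a suitable threshold, the method does not break down. It approaches the weighted least squares residual at a Chebyshev rate, down to $O(K^{3/2}\sqrt{\varepsilon\kappa}\,\|r_*\|_{M^{-1}})$ plus a term linear in $\varepsilon$. The order $\sqrt{\varepsilon\kappa}$ is optimal in the worst case, with or without restarts.

The lower bounds concern the error model of Definition 1, and not a particular hardware rounding rule. We do not claim that the powers of $K$ are optimal. The analysis covers Algorithm 1 with any SPD preconditioner whose solves meet Definition 1. The rearrangement by Eisenstat's trick in [1] has different local errors and is not treated here.
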